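# Global or In-Context: How Far Back Must a Transformer Look?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bigram task of Bietti et al., a two-layer transformer predicts some tokens from global statistics and others with an induction head. When the trigger tokens are random, it must also decide which source to trust. We ask how well the architecture can make this decision, and find that the answer depends on the number $L$ of earlier tokens read by the first layer. At context length $T$, the optimal excess loss is $\Theta(1)$ for $L=0$, $\Theta(\log^2T/T)$ for $L=1,2$, and $e^{-\Theta(T)}$ for $L\ge3$. The lower bounds hold at any width and precision. The induction head, which has $L=1$, is therefore exponentially worse than another circuit in the same architecture. We also show that the standard induction head attains vanishing excess loss only if the feed-forward memory ranks the global bigrams in reverse order.

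## 1 Introduction

A language model has two sources for its next token: statistics stored in its weights, and patterns present in its prompt. Much is known about the circuits that read each source. Less is known about how well a model can choose between them.

Bietti et al. [1] introduced a small setting where this choice cannot be avoided. Sequences follow a fixed Markov chain, except that a few *triggers*, drawn afresh for each sequence, are always followed by the same output. They proposed a solution in which an induction head copies outputs from the context and a linear feed-forward layer stores the chain. They left open how the two predictions should be traded off for random triggers. They also observed that the feed-forward memory drifts away from the true bigrams late in training.

We ask whether the induction head is the right circuit for this task at all. For long contexts it is not. An induction head averages the tokens that followed the current token. This average must be amplified to predict confidently after triggers, which also amplifies its sampling noise after ordinary tokens. A better circuit searches the context for a short proof that the current token is not a trigger.

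Our contributions are as follows:

- We determine the order of the optimal excess loss for every look-back of the first layer. In particular, no single head with a linear read-out, placed on a previous-token head, beats the order $\log^2T/T$ (Theorem 1).
- We find the exact asymptotic loss of the standard induction head, and show that it needs a reversed feed-forward memory (Theorem 2).
- We construct a *witness circuit* in the architecture of [1] with exponentially small excess loss. Its first layer can be arbitrarily close to a previous-token head (Theorem 3).

**Related work.** Induction heads were identified in [2, 3]. Wang and Sato [4] computed the logits of the construction of [1] as a sum of global and in-context terms, but did not optimize the resulting loss. The division of labor between attention and feed-forward layers is studied in [5, 6], and [6] proves Bayes optimality. In those analyses the query is a designated trigger, so its status need not be inferred. For Markov chains with Dirichlet priors, induction heads estimate transition probabilities [7, 8] and can implement the Bayes rule [9]. Our results show that this optimality fails for the prior of [1].

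The lower bound of [10] concerns one layer, worst-case inputs, and bounded size. Bounds for one layer that are independent of width appear in [11, 12]. We use a device found in [12]: clearing the softmax denominator turns a single head into a linear threshold function. Our bounds go further by covering a second layer and giving tight average-case rates. Packing several earlier tokens into one head is used in [13]. Our witnesses act like the attention sinks of [14], except that they exist only when the head should be silent.

## 2 Background

**Transformer architecture.** We use the simplified model of [1]. For tokens $z_{1:T}\in[N]^T$, let $x_t^0=w_E(z_t)+p_t$. The logits $\xi\in\mathbb R^N$ for $z_{T+1}$ are given by

$$
\begin{aligned}
x_t&=x_t^0+\Phi_1\sum_{s\le t}a_{ts}x_s^0, & a_{ts}&\propto\exp\big((x_t^0)^\top W_K^1x_s^0\big),\\
\xi&=W_U(I+W_F)\Big(x_T+\Phi_2\sum_{t\le T}\alpha_tx_t\Big), & \alpha_t&\propto\exp\big(x_T^\top W_K^2x_t\big).
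\end{aligned}\tag{1}
$$

The embeddings and $\Phi_1$ are frozen, while $W_K^1$, $W_K^2$, $W_F$ and $\Phi_2=W_O^2W_V^2$ are free. We write $w_U(k)$ for the rows of $W_U$, $w_1(k)=\Phi_1w_E(k)$, and $\sigma$ for the softmax.

We take the $3N+2T$ vectors $w_E(k),w_1(k),w_U(k),p_t,\Phi_1p_t$ to be orthonormal. Linear independence suffices for our constructions, since the free matrices can then realize any bilinear form or linear read-out on the span. For Gaussian frozen weights, it holds almost surely once $d\ge3N+2T$.

**Induction head mechanism.** The memories of [1], with scales $\beta$ and $\lambda$ and a general feed-forward table $B$, are

$$
W_K^1=\beta\sum_{t\ge2}p_tp_{t-1}^\top,\quad W_K^2=\beta\sum_kw_E(k)w_1(k)^\top,
$$
$$
\Phi_2=\lambda\sum_kw_U(k)w_E(k)^\top,\quad W_F=\sum_{i,j}B_{ji}w_U(j)w_E(i)^\top.
$$

Position 1 has no predecessor, and we mask it with a positional key. As $\beta\to\infty$, the logits tend to

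$$
\xi=Be_{z_T}+\lambda\hat\mu, \tag{2}
$$

where $\hat\mu$ is the empirical distribution of the tokens that followed earlier occurrences of $z_T$ (compare [4, Proposition 3]). If there are none, we allow $\hat\mu$ to be any probability vector. The choice in [1] is $B_{ji}=\log\pi_b(j|i)$, with $\pi_b$ the global bigram distribution.

## 3 Synthetic Setup

**Bigram data model.** A *configuration* $\theta$ consists of a set $Q$ of $K$ triggers, sampled from $\pi_q$ without replacement, and independent outputs $o_q\sim\pi_o(\cdot|q)$. Write $\pi_i=\pi_b(\cdot|i)$. Given $\theta$, the sequence is a Markov chain with $z_1\sim\pi_u$ and transitions

$$
P_\theta(i,\cdot)=\begin{cases}\pi_i,&i\notin Q,\\ e_{o_i},&i\in Q.\end{cases}
$$

We assume throughout that $K\ge1$, $N\ge K+9$, that $\pi_u$ and $\pi_q$ are positive, and that

$$
\pi_b(j|i)>0\iff\pi_o(j|i)>0\iff j\ne i .
$$

Thus no token follows itself, and every other bigram is possible. This covers $\pi_o=\pi_b$, and outputs that are uniform on the other tokens. Positive constants $c,C$ may depend on this data model and change between lines. They never depend on $T$ or on the weights.

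**Excess loss.** We compare the cross-entropy with that of an oracle that knows $\theta$:

$$
\ell(\theta,z)=\mathrm{KL}\big(P_\theta(z_T,\cdot)\,\|\,\sigma(\xi(z))\big),\qquad \mathcal E_T=\mathbb E\,\ell(\theta,z).
$$

The loss $\ell$ is 2-Lipschitz in $\xi$ for the sup norm.

## 4 The Look-Back Viewpoint

Let $\omega_t=z_{\max(1,t-L):t}$. We call a predictor **$L$-local** if

$$
\xi(z)=\frac{\sum_{t=1}^Tw_t(\omega_t,\omega_T)\,v_t(\omega_t,\omega_T)}{\sum_{t=1}^Tw_t(\omega_t,\omega_T)} \tag{3}
$$

for arbitrary functions $w_t>0$ and $v_t\in\mathbb R^N$. Residual terms depending on $\omega_T$ can be absorbed in the $v_t$.

Model (1) is $L$-local when its first layer is restricted to positions $t-L,\dots,t$. This remains true with any width, any positional encoding, several first-layer heads, and MLPs or normalization between the layers. What (3) requires is a single last head and an affine read-out. One-layer models of this kind have $L=0$, and a previous-token head gives $L=1$.

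**Theorem 1 (Optimal loss for each look-back).** *As $T\to\infty$,*

$$
\inf_{L\text{-local}}\mathcal E_T=\begin{cases}\Theta(1),&L=0,\\ \Theta(\log^2T/T),&L=1,2,\\ e^{-\Theta(T)},&L\ge3.\end{cases}
$$

*These orders are achieved within model (1). Every predictor, local or not, has $\mathcal E_T\ge e^{-CT}$.*

The lower bounds are proved in Appendix B. The upper bounds follow from constant logits, Theorem 2, and Theorem 3, respectively.

**An illustrative example.** The word $(i,a,i,b)$ with $a\ne b$ shows two different successors of $i$, so it proves that $i$ is not a trigger. We call it a *witness*. Seeing it requires $L=3$.

With $L\le2$, every window is compatible with $i$ being a trigger, so the head must accumulate evidence. To predict accurately after ordinary tokens, the squared influences of the $T$ positions must sum to $O(\mathcal E_T)$. Together they can then move the logits by only $O(\sqrt{T\mathcal E_T})$. Triggers require a move of order $\log(1/\mathcal E_T)$, and comparing the two gives the rate.

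**Soft first layers.** Suppose the first layer of (1) always puts mass at most $\eta$ before position $t-2$, and $W_K^2,\Phi_2,W_F$ have operator norms at most $\Lambda\ge1$. Removing that mass and renormalizing gives a 2-local predictor. This changes each $x_t$ by $O(\eta)$, each score by $O(\eta\Lambda)$, and the logits by $O(\eta\Lambda^3)$. Hence, for large $T$,

$$
\mathcal E_T\ge c\log^2T/T-C\eta\Lambda^3 .
$$

The matrix $W_K^1$ of Section 2 has $\eta\le Te^{-\beta}$.

## 5 Two Ways to Combine the Memories

### 5.1 The induction head reverses the global memory

Call $\theta$ *cyclic* if some triggers form a cycle under $q\mapsto o_q$, and *acyclic* otherwise. Let $\Sigma_i=\operatorname{diag}(\pi_i)-\pi_i\pi_i^\top$ and $\rho_i=\mathbb P(\theta\text{ acyclic},\,i\notin Q)$. Define

$$
m=\min_{i,o,j\text{ distinct}}\big(1-\pi_i(o)+\pi_i(j)\big)>0,\qquad \kappa=\frac1{2m^2}\sum_i\rho_i\operatorname{tr}(\Sigma_i^2).
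$$

**Theorem 2 (Reversed memory).** *For the predictors (2):*

*(a) $\inf_{\lambda,B}\mathcal E_T=(\kappa+o(1))\log^2T/T$.*

*(b) If $\lambda$ and $B$ depend on $T$ and $\mathcal E_T\to0$ along a sequence $T\to\infty$, then $\lambda\to+\infty$ and, for all $i$ and all $j,k\ne i$,*

$$
B_{ji}-B_{ki}=\log\frac{\pi_i(j)}{\pi_i(k)}-\lambda\big(\pi_i(j)-\pi_i(k)\big)+o(1).
$$

*In particular, $\pi_i(j)>\pi_i(k)$ implies $B_{ji}-B_{ki}\to-\infty$.*

The proof is in Appendix C. After an ordinary token the head outputs about $\lambda\pi_i$, and the feed-forward layer has to cancel it. Unless every $\pi_i$ is uniform on its support, the table $B_{ji}=\log\pi_b(j|i)$ therefore leaves an excess loss bounded away from zero, whatever the gain $\lambda$.

The loss is convex in $(\lambda,B)$, so gradient flow on these parameters approaches the infimum. For large $T$, it thus learns the reversed table. This gives a possible cause of the drift of $W_F$ in [1, Figure 4], one that operates even when $W_F$ reads only the current token.

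### 5.2 A witness circuit

Fix any $\varepsilon\in(0,1/5]$. Let $b_1=2$, and $b_i=1$ for $i\ne1$. On query $i$, the circuit searches for a witness ending in $b_i$. If it finds one, it outputs zero. Otherwise it copies a successor of $i$.

Give position $t$ the type $\tau(t)=\lfloor t/N\rfloor\bmod3$. For $t\ge2$, the target first-layer weights on positions $t-1,t-2,t-3$ are

$$
(\gamma_{t,1},\gamma_{t,2},\gamma_{t,3})=\begin{cases}(1,0,0),&\tau(t)=0,\\(1-2\varepsilon,\varepsilon,\varepsilon),&\tau(t)\in\{1,2\}.\end{cases}
$$

Let $\phi_i(t)=\varepsilon/2$ if $\tau(t)=0$ and $t\ge2$, let $\phi_i(t)=2\varepsilon$ if $\tau(t)=b_i$, and let $\phi_i(t)=-2$ otherwise. The memories are

$$
\begin{aligned}
W_K^1&=\sum_{t\ge2}\ \sum_{k:\gamma_{t,k}>0}(\beta+\log\gamma_{t,k})\,p_tp_{t-k}^\top,\\
W_K^2&=\beta\sum_iw_E(i)\Big(w_1(i)-w_1(b_i)+\varepsilon w_E(b_i)+\sum_t\phi_i(t)p_t\Big)^\top,\\
\Phi_2&=\lambda\sum_kw_U(k)w_E(k)^\top-\lambda\sum_{t:\tau(t)\ne0}w_U(\tau(t))\,p_t^\top,\\
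W_F&=\sum_{i\ne j}\log\pi_b(j|i)\,w_U(j)w_E(i)^\top-\lambda\sum_iw_U(i)w_E(i)^\top.
\end{aligned}\tag{4}
$$

**Theorem 3 (Witness circuit).** *Let $\lambda\ge1$ and $\beta=(2/\varepsilon)(2\lambda+\log T)$. With the weights (4), at every position $n\le T$,*

$$
\mathcal E_n\le C\big(e^{-\lambda}+\lambda e^{-cn}\big).
$$

*The same holds for the 3-local predictor whose first-layer weights are exactly $\gamma$.*

The proof is in Appendix D. Taking $\lambda=T$ gives exponential decay. Coefficients of size $O(\log T)$ already give any fixed polynomial rate. Here the feed-forward layer stores the true bigrams, and the attention layers do not depend on $\pi_b$.

**Loss over a whole sequence.** With one set of weights for all positions, the optimal value of $\sum_{n\le T}\mathcal E_n$ is $\Theta(\log^3T)$ for $L=1,2$. This follows by summing the lower bound of Theorem 1, and the upper bound (8) below with $\lambda=(\log T)/m$. The witness circuit with $\lambda=\log T$ achieves $O(\log T)$.

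## 6 Discussion

A previous-token head is enough to retrieve an output. It limits how well a single further head can decide whether to use that output. Moving an arbitrarily small amount of attention to two older tokens removes the limitation.

Our results concern long contexts and a fixed vocabulary. For nearly uniform bigrams, the witnesses in (4) have frequency of order $N^{-3}$, so we claim no advantage at the lengths used in the experiments of [1]. The threshold $L=3$ is tied to our support assumption: if tokens may follow themselves, $(i,i,b)$ is a shorter witness. The bounds for $L\le2$ do not cover several final heads or nonlinear read-outs. Whether gradient descent finds a witness circuit remains open.

## Appendix A. Basic Properties of the Data

There are finitely many configurations, each with positive probability. We write $\mathbb P_\theta$ for the law given $\theta$, and $\delta$ for the smallest positive entry of $\pi_b$ and $\pi_u$.

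**Lemma 4.**

*(a) If $\theta$ is acyclic, then $P_\theta$ has a positive stationary law $\nu_\theta$, and $|P_\theta^s(i,j)-\nu_\theta(j)|\le Ce^{-cs}$. Any event that fixes the tokens at at most ten positions has $\mathbb P_\theta$-probability either zero or at least $c$.*

*(b) Let $\theta$ be acyclic, and fix a word of length at most four whose transitions are allowed by $P_\theta$. For any finite set $J$ of positions, the word ends at more than $c|J|$ of them, except with probability $Ce^{-c|J|}$.*

*(c) If $\theta$ is cyclic, the chain has entered a cycle of triggers by time $t$, except with probability $Ce^{-ct}$. It then follows this cycle, of length at most $K$, forever.*

*Proof.* (a) Every trigger leads to a non-trigger. A non-trigger reaches any token in exactly two steps, and in exactly three, through other non-triggers. So the chain is irreducible and aperiodic, and converges geometrically. The positive entries of all its powers are therefore bounded below. The last claim follows from the Markov property.

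(b) Choose $s$ such that all powers from $P_\theta^s$ on are positive. Take at least $|J|/(s+4)-1$ elements of $J$ that exceed $s+4$ and are at least $s+4$ apart. At each one, the word ends with probability at least $c$ given the sequence up to the preceding one. The count dominates a binomial variable, and Chernoff's bound applies.

(c) From any token, the chain is on a cycle within $K+1$ steps with probability at least $\delta$. ∎

## Appendix B. Proof of the Lower Bounds in Theorem 1

### B.1 Arbitrary predictors

Consider a sequence that alternates between 2 and 3 and then ends in 1. Take two configurations in which 2 and 3 are non-triggers and 1 is a trigger, with different outputs for 1. The sequence has probability at least $\delta^T$ under both. Any prediction loses at least $\log2$ under one of them, so $\mathcal E_T\ge c\delta^T$.

### B.2 Local patterns

Every 0-local or 1-local predictor is 2-local, so we take $L=2$ in the definition of $\omega_t$. Let $T\ge10$. Let $\Omega$ be the set of sequences with no two consecutive tokens equal and with

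$$
z_{T-2:T}=(3,2,1),\qquad z_{T-4}\ne1,\qquad z_{T-3}\ne1 .
$$

Windows are truncated at position 1.

**Lemma 5.** *Let $z^*\in\Omega$.*

*(a) For each $t\le T$, there is an acyclic $\theta$ with $1\in Q$ and $\mathbb P_\theta(z\in\Omega,\ \omega_t=\omega_t^*)\ge c$.*

*(b) For each $t\le T-3$ and each token $y$, there is an acyclic $\theta$ in which $1$, $y$ and the tokens of $z^*_{t-2:t+2}$ are non-triggers, and $\mathbb P_\theta(z\in\Omega,\ z_{t-2:t+2}=z^*_{t-2:t+2})\ge c$.*

*Proof.* Apply Lemma 4(a) to the window and the last five positions. It then suffices to exhibit $\theta$ and one sequence of $\Omega$ that has the given window and is possible under $\theta$.

(a) Keep $\omega_t^*$ and the last three tokens. At most one occurrence of 1 in $\omega_t^*$ has its successor inside this window. Let $o$ be that successor, or $o=2$ if there is none. If $z_t^*=1$ and $t<T$, then $t\le T-5$, and we set $z_{t+1}=o$.

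At most six tokens have been used. Let $Q$ consist of 1 and $K-1$ unused tokens, all with output $o$. Since $o\notin Q$, this configuration is acyclic. Fill the remaining positions one at a time with non-triggers that differ from their neighbors.

(b) Keep $z^*_{t-2:t+2}$ and the last three tokens. Together with $y$, these use at most nine tokens. Let $Q$ consist of $K$ other tokens, all with output 1. Fill the remaining positions as before, avoiding token 1. ∎

### B.3 Look-back at most two

Write $\mathcal E=\mathcal E_T$. We may assume that $\mathcal E$ is below a small constant, since otherwise both remaining lower bounds hold.

On $\Omega$ the window $\omega_T$ is fixed, so we drop it from (3). Rescale the weights so that $\sum_t\max_{z\in\Omega}w_t(\omega_t)=1$. The denominator $D(z)=\sum_tw_t(\omega_t)$ is then at most 1 on $\Omega$.

**Step 1: triggers force a large numerator.** Let $G_1=\{z\in\Omega,\ \theta\text{ acyclic},\ 1\in Q\}$. Applying Lemma 5(a) to the maximizer of each $w_t$ gives $\mathbb E[D;G_1]\ge c_0$ for a constant $c_0>0$. Since $D\le1$, we get $\mathbb P(G_1,\ D\ge c_0/2)\ge c_0/2$. Markov's inequality gives $\mathbb P(\ell>4\mathcal E/c_0)\le c_0/4$. Hence some acyclic $\theta^*$ with $1\in Q$ satisfies

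$$
\mathbb P_{\theta^*}(z\in\Omega,\ D\ge c,\ \ell\le C\mathcal E)\ge c .
$$

Let $j$ be the output of 1 in $\theta^*$, and fix $k\notin\{1,j\}$. On $\Omega$, define

$$
R=\xi_j-\xi_k-\log\frac{\pi_1(j)}{\pi_1(k)},\qquad U=DR .
$$

By (3), $U(z)=\sum_tf_t(\omega_t)$ for some real functions $f_t$. Under $\theta^*$ we have $\ell\ge\log(1+e^{\xi_k-\xi_j})$, so $\ell\le C\mathcal E$ implies $R\ge\log(1/\mathcal E)-C$. Therefore

$$
\mathbb P_{\theta^*}\big(z\in\Omega,\ U\ge c\log(1/\mathcal E)\big)\ge c . \tag{5}
$$

**Step 2: non-triggers force a small numerator.** Let $G_0=\{z\in\Omega,\ 1\notin Q\}$. By Lemma 5(b), $\mathbb P(G_0)\ge c$. On $G_0$, Pinsker's inequality gives $\|\sigma(\xi)-\pi_1\|_\infty\le\sqrt{\ell/2}$. If this bound is at most $\delta/2$, then $|R|\le C\sqrt\ell$. Thus $\min(1,R^2)\le C\ell$ in all cases. Since $|U|\le|R|$,

$$
\mathbb E[\min(1,U^2)\mid G_0]\le C\mathcal E . \tag{6}
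$$

**Step 3: the influences are small.** For $t\le T-3$, let $\Delta_t$ be the maximum of $|U(z)-U(z')|$ over $z,z'\in\Omega$ that differ only at $t$. We claim that

$$
\sum_{t\le T-3}\Delta_t^2\le C\mathcal E . \tag{7}
$$

Let $I$ be a residue class modulo 3 in $[T-3]$, and let $V=\sum_{t\in I}\Delta_t^2$. We may assume $V>0$. Work under $\mathbb P(\cdot\mid G_0)$, and let $\mathcal F$ be generated by $\theta$ and the tokens outside $I$.

Given $\mathcal F$, the tokens at positions in $I$ are independent. The law of $z_t$ is proportional to $P_\theta(z_{t-1},y)P_\theta(y,z_{t+1})$ on the values $y$ allowed by $\Omega$, with $\pi_u(y)$ as first factor if $t=1$. Let $z'$ be a conditionally independent copy of $z$. Each window $\omega_s$ meets $I$ at most once, so

$$
S:=U(z)-U(z')=\sum_{t\in I}Y_t,
$$

where $Y_t$ is the effect of replacing $z_t$ alone by $z'_t$. It depends only on $z_{t-2:t+2}$ and $z'_t$. Given $\mathcal F$, the $Y_t$ are independent and symmetric, with $|Y_t|\le\Delta_t$. Hence

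$$
\mathbb ES^2=\sum_{t\in I}\mathbb EY_t^2,\qquad \mathbb ES^4\le3V^2 .
$$

Suppose $\Delta_t$ is attained by replacing $z_t^*$ with $y$ in $z^*$. With probability at least $c$, the configuration is the one from Lemma 5(b) and $z_{t-2:t+2}=z^*_{t-2:t+2}$. Then $z_t'=y$ with conditional probability at least $\delta^2$. Thus $\mathbb EY_t^2\ge c\Delta_t^2$, and $\mathbb ES^2\ge cV$.

The Paley–Zygmund inequality now gives $\mathbb P(S^2\ge cV)\ge c$. Since $z$ and $z'$ have the same law, also $\mathbb P(U^2\ge cV)\ge c$. By (6), $\min(1,V)\le C\mathcal E$, and so $V\le C\mathcal E$ because $\mathcal E$ is small. Summing over the three classes proves (7).

**Step 4: conclusion.** Any $z,z'\in\Omega$ are joined within $\Omega$ by single-token changes that use each position $t\le T-3$ at most twice:

1. Give each even position a token that differs from 1 and from its neighbors in both $z$ and $z'$. At most five tokens are excluded.
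2. Give each odd position its value in $z'$.
3. Give each even position its value in $z'$.

By (7) and Cauchy–Schwarz,

$$
|U(z)-U(z')|\le2\sum_t\Delta_t\le C\sqrt{T\mathcal E}.
$$

By (6), some $z'\in\Omega$ has $|U(z')|\le C\sqrt{\mathcal E}$. Taking $z$ from (5) gives

$$
\log(1/\mathcal E)\le C\sqrt{T\mathcal E}.
$$

Either $\mathcal E\ge T^{-1/2}$, or the left side is at least $\frac12\log T$. In both cases $\mathcal E\ge c\log^2T/T$. ∎

### B.4 Look-back zero

Now $f_t$ depends only on $z_t$, and $\Delta_t$ is its oscillation over the tokens that $\Omega$ allows at $t$. For $t\le T-5$, these are all tokens. Let $f_*$ be the contribution of the last five positions for one fixed element of $\Omega$, and put $F=f_*\mathbf 1+\sum_{t\le T-5}f_t\in\mathbb R^N$.

For acyclic $\theta$ and $s,t\le T-5$, let $\bar f_t=f_t(z_t)-\nu_\theta^\top f_t$. Lemma 4(a) gives $|\mathbb E_\theta\bar f_s\bar f_t|\le Ce^{-c|t-s|}\Delta_s\Delta_t$. On $\Omega$, the last five positions contribute $f_*$ up to an error of $\Delta_{T-4}+\Delta_{T-3}$. So (7) yields

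$$
\mathbb E_\theta\big[(U-\nu_\theta^\top F)^2;\ \Omega\big]\le C\mathcal E .
$$

Let $\mathcal N$ be the set of acyclic configurations with $1,2,3\notin Q$. For $\theta\in\mathcal N$ we have $\mathbb P_\theta(\Omega)\ge c$. By the last display and (6), some $z\in\Omega$ then has both $|U|$ and $|U-\nu_\theta^\top F|$ at most $C\sqrt{\mathcal E}$. Thus $|\nu_\theta^\top F|\le C\sqrt{\mathcal E}$ for all $\theta\in\mathcal N$.

We claim that these $\nu_\theta$ span $\mathbb R^N$. Let $h$ be orthogonal to all of them. Fix $K-1$ triggers in $\{6,\dots,N\}$, all with output 1. The resulting transition matrix $P'$ is irreducible, so $h=a\mathbf 1+(I-P')g$ for some $a$ and $g$. Adding a trigger $q\in\{4,5\}$ with any output $o\ne q$ gives some $\theta\in\mathcal N$, and

$$
0=\nu_\theta^\top h=a+\nu_\theta^\top(P_\theta-P')g=a+\nu_\theta(q)\big(g(o)-\pi_q^\top g\big).
$$

The last bracket has mean zero for $o\sim\pi_q$, so it cannot have a constant nonzero sign. Hence $a=0$ and $g$ is constant off $q$. Using both values of $q$, we find that $g$ is constant and $h=0$.

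It follows that $\|F\|\le C\sqrt{\mathcal E}$, and therefore $\mathbb E_{\theta^*}[U^2;\Omega]\le C\mathcal E$. This contradicts (5) if $\mathcal E$ is below a small enough constant. ∎

## Appendix C. Proof of Theorem 2

No token follows itself, so the loss decreases as $B_{ii}\to-\infty$. We pass to this limit, which changes neither the infimum in (a) nor the conclusion of (b).

Let $H_i=\{x:x_i=0,\ \sum_jx_j=0\}$. On coordinates other than $i$, and up to an additive constant, write

$$
Be_i=\log\pi_i-\lambda\pi_i+r_i,\qquad r_i\in H_i .
$$

Define

$$
n_T=\sum_{t=2}^T\mathbb 1\{z_{t-1}=i\},\quad M_T=\sum_{t=2}^T\mathbb 1\{z_{t-1}=i\}(e_{z_t}-\pi_i),\quad Z_T=\frac{\sqrt T\,M_T}{\max(n_T,1)} .
$$

If $z_T=i\notin Q$ and $n_T\ge1$, the loss equals $\psi_i(r_i+\lambda Z_T/\sqrt T)$, where

$$
\psi_i(x)=\log\sum_j\pi_i(j)e^{x_j}-\pi_i^\top x=\tfrac12x^\top\Sigma_ix+O(\|x\|^3).
$$

We have $\psi_i(x)\le\|x\|^2/2$. On $H_i$, the matrix $\Sigma_i$ is positive definite, and $\psi_i$ is strictly convex with minimum $\psi_i(0)=0$.

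**Lemma 6.** *Let $\theta$ be acyclic and $i\notin Q$. Then $\mathbb E_\theta\|Z_T\|^4\le C$. Given $\theta$ and $z_T=i$, the vector $Z_T$ converges in law to a centered Gaussian $Z$ with covariance $\Sigma_i/\nu_\theta(i)$.*

*Proof.* The process $M_T$ is a martingale with bounded increments and predictable covariance $n_T\Sigma_i$. Thus $\mathbb E_\theta\|M_T\|^4\le CT^2$. By Lemma 4(b), $n_T\ge cT$ except with exponentially small probability, and always $\|Z_T\|\le2\sqrt T$. This gives the moment bound.

Since $n_T/T\to\nu_\theta(i)$, the martingale central limit theorem gives the unconditional limit. For $T'=T-\lceil T^{1/4}\rceil$, we have $Z_T-Z_{T'}\to0$ in probability. Also $\mathbb P_\theta(z_T=i\mid z_{1:T'})\to\nu_\theta(i)$ uniformly, so conditioning preserves the limit. ∎

**Upper bound in (a).** Take $r_i=0$ and $\lambda\ge1$. There are three cases.

- The token $z_T$ has not occurred before, or $\theta$ is cyclic and $z_T\notin Q$. By Lemma 4 this has probability at most $Ce^{-cT}$, and the loss is at most $C\lambda$.
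- The token $z_T=i$ is a trigger that has occurred before. Then $\hat\mu=e_{o_i}$, and the loss is at most $Ce^{-m\lambda}$.
- Otherwise $\theta$ is acyclic, $z_T=i\notin Q$, and the loss is $\psi_i(\lambda Z_T/\sqrt T)$.

For every $T$, this gives

$$
\mathcal E_T\le C\big(\lambda^2/T+e^{-m\lambda}+\lambda e^{-cT}\big). \tag{8}
$$

Now take $\lambda=(\log T)/m$. The first two cases contribute $O(1/T)$. By Lemma 6, given $\theta$, each $i\notin Q$ contributes in the third case

$$
(1+o(1))\frac{\lambda^2}{2T}\,\nu_\theta(i)\,\mathbb E[Z^\top\Sigma_iZ]=(1+o(1))\frac{\lambda^2}{2T}\operatorname{tr}(\Sigma_i^2).
$$

Summing over $i$ and averaging over $\theta$ gives $(\kappa+o(1))\log^2T/T$.

**Proof of (b).** Fix $i$ and an acyclic $\theta$ with $i\notin Q$, and condition on $z_T=i$. On $H_i$, the function $\psi_i$ is bounded away from zero outside any neighborhood of 0. So $\mathcal E_T\to0$ forces $r_i+\lambda Z_T/\sqrt T\to0$ in probability. Subtracting an independent copy and using that $Z$ is nondegenerate, we get $\lambda/\sqrt T\to0$. Then $r_i\to0$, which is the stated formula.

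Next let $(i,o,j)$ attain $m$. With probability at least $c$, the last token is $i$, it has occurred before, and it is a trigger with output $o$. On this event $\xi_o-\xi_j=m\lambda+O(1)$. Hence

$$
\mathcal E_T\ge c\log(1+ce^{-m\lambda}), \tag{9}
$$

and $\lambda\to+\infty$.

**Lower bound in (a).** Take parameters whose loss is within a factor $1+1/T$ of the infimum. The upper bound shows that (b) applies, and together with (9) it gives $\lambda\ge(1-o(1))(\log T)/m$.

Fix an acyclic $\theta$ and $i\notin Q$, and put $a_T=\sqrt T\,r_i/\lambda\in H_i$. Since $r_i\to0$ and $\lambda/\sqrt T\to0$, we have, uniformly for bounded $Z_T$,

$$
\frac T{\lambda^2}\,\psi_i\Big(r_i+\frac{\lambda Z_T}{\sqrt T}\Big)=\Big(\frac12+o(1)\Big)(a_T+Z_T)^\top\Sigma_i(a_T+Z_T).
$$

Take expectations given $\theta$ and $z_T=i$. Along a subsequence with $\|a_T\|\to\infty$, the expectation diverges. Along one with $a_T\to a$, Fatou's lemma bounds its lower limit from below by

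$$
\tfrac12\mathbb E[(a+Z)^\top\Sigma_i(a+Z)]\ge\frac{\operatorname{tr}(\Sigma_i^2)}{2\nu_\theta(i)} .
$$

Multiplying by $\mathbb P_\theta(z_T=i)\to\nu_\theta(i)$, summing over $i$ and averaging over $\theta$, we obtain

$$
\mathcal E_T\ge(1-o(1))\frac{\lambda^2}{2T}\sum_i\rho_i\operatorname{tr}(\Sigma_i^2)\ge(\kappa-o(1))\frac{\log^2T}T .\qquad∎
$$

## Appendix D. Proof of Theorem 3

Fix a position $n\le T$, and write $i=z_n$ and $b=b_i$. The feed-forward layer contributes the logit $\log\pi_i(j)$ to each $j\ne i$, and $-\lambda$ to $i$. The head adds $\lambda\sum_{t\le n}\alpha_tv_t$, where $v_t=e_{z_t}-e_{\tau(t)}$ and $e_0=0$.

**Scores.** First suppose the first-layer weights are exactly $\gamma$. The second-layer score of position $t$ is $\beta s_t$, where

$$
s_t=(e_i-e_b)^\top u_t+\varepsilon\mathbb 1\{z_t=b\}+\phi_i(t),\qquad u_t=\sum_k\gamma_{t,k}e_{z_{t-k}},
$$

and $u_1=e_{z_1}$. Call $t\ge2$ a *candidate* if $z_{t-1}=i$ and $\tau(t)\in\{0,b\}$.

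Every other position has $s_t\le1$. Indeed, either $\phi_i(t)=-2$, or $z_{t-1}\ne i$ and $s_t\le5\varepsilon$. For a candidate, the token before $z_{t-1}$ cannot be $i$, so

$$
s_t=1+\varepsilon\mathbb 1\{z_t=b\}+\varepsilon g_t,
$$

where

$$
g_t=\begin{cases}1/2,&\tau(t)=0,\\ \mathbb 1\{z_{t-3}=i\}-\mathbb 1\{z_{t-3}=b\}-\mathbb 1\{z_{t-2}=b\},&\tau(t)=b.\end{cases}
$$

**The good event.** If $i\notin Q$, we require a witness $(i,a,i,b)$ with $a\ne b$ that ends at a position $t\le n$ of type $b$. If $i\in Q$, we require a candidate $t\le n$ of type 0.

This event fails with probability at most $Ce^{-cn}$. For acyclic $\theta$, each type occupies at least $n/3-C$ positions. Apply Lemma 4(b) to $(i,a,i,b)$ with a non-trigger $a\notin\{i,b\}$, or to $(i,o_i)$, and take a union bound over $i$.

For cyclic $\theta$, apply Lemma 4(c) at time $n-4N$. From then on, the current token is a trigger and recurs with period at most $K<N$. The last $4N$ positions contain $N$ consecutive positions of type 0, and one of them follows $i$.

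**Non-triggers.** On the good event, let $\mathcal G$ be the set of end positions of the required witnesses. They have $s_t=1+2\varepsilon$, while all other positions have $s_t\le1+3\varepsilon/2$. Their values are $v_t=e_b-e_b=0$. Any attention supported on $\mathcal G$ therefore has loss $\log(1+e^{-\lambda})\le e^{-\lambda}$.

**Triggers.** Let $o=o_i$, so that every candidate has $z_t=o$. Let $\mathcal G$ be the set of candidates with $g_t\ge1/2$. On the good event it is nonempty, and its values of $s_t$ exceed all others by at least $\varepsilon/2$.

If $o=b$, then $z_{t-3}=i$ forces $z_{t-2}=b$. So $\mathcal G$ contains only positions of type 0, all with value $e_o$. If $o\ne b$, each value in $\mathcal G$ is $e_o$ or $e_o-e_b$. In both cases, coordinate $o$ exceeds every other coordinate by at least 1. Any attention supported on $\mathcal G$ therefore has loss at most $Ce^{-\lambda}$.

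**Finite weights.** With $W_K^1$ as in (4), the first-layer attention is within $2Te^{-\beta}$ of $\gamma$ in $\ell^1$. Each second-layer score changes by at most $2\beta Te^{-\beta}$. This is at most 1, because $\beta\ge10(2+\log T)$.

On the good event, with either first layer, the attention outside $\mathcal G$ is thus at most

$$
Te^{2-\beta\varepsilon/2}=e^{2-2\lambda}.
$$

Removing it and renormalizing changes each logit by at most $2\lambda e^{2-2\lambda}\le Ce^{-\lambda}$. So the loss is at most $Ce^{-\lambda}$ on the good event. Off this event, the logits and the loss are bounded by $C\lambda$. Hence $\mathcal E_n\le C(e^{-\lambda}+\lambda e^{-cn})$. ∎
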